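\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Lipschitz constant estimation to any accuracy\\ for 1D convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

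\begin{abstract}
Dissipativity theory yields Lipschitz bounds for 1D convolutional neural networks (CNNs) that hold for all input lengths, but these bounds can be arbitrarily far from the true constant. We give a hierarchy of dissipativity conditions that closes this gap for networks of convolutional, average pooling and maximum pooling layers. Its $m$-th level is never worse than the layer-wise bound of Pauli, Gramlich and Allg\"ower, and it exceeds the true constant by a factor of at most $1/\cos(\pi/2m)$, which is sharp. For piecewise affine activations, each level is a semidefinite program whose size is independent of the input length and polynomial in the hidden channel sizes. For fixed depth, receptive field and number of input channels, this gives a polynomial-time approximation scheme. Its exponent has optimal order under the exponential time hypothesis, and exact comparison of the constant with a threshold is undecidable. We also treat CNNs that end in fully connected layers.
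\end{abstract}

\section{Introduction}\label{sec:intro}
Convolutional neural networks (CNNs) in one dimension process audio, medical and sensor signals, which are usually far longer than the receptive field of the network. The Lipschitz constant measures how strongly such a network can amplify a perturbation, so one would like to bound it at a cost that does not grow with the signal. The semidefinite program (SDP) LipSDP of \citet{fazlyab2019} does grow with the signal. \citet{pauli2023} removed this dependence for convolutional and pooling layers. Their main theorem derives a Lipschitz bound from dissipativity of the individual layers, which is checked by small linear matrix inequalities (LMIs). The approach has since been extended to 2D convolutions \citep{gramlich2023} and general architectures \citep{pauli2024}, and other work has accelerated LipSDP by splitting a network in space \citep{sulehman2024} or in depth \citep{xu2024}.

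These conditions are only sufficient, and their conservatism is unbounded. The map $w\mapsto\ReLU(-\ReLU(w))$ is constant, yet a bound that uses only slope restriction on $[0,1]$ also covers identity activations and is therefore at least $1$. Exact methods \citep{jordan2020,splittgerber2026} avoid this loss, but they handle one input length at a time and their worst-case cost is exponential in it. For general ReLU networks, approximation within any factor is NP-hard, and enumerating the linear regions is essentially optimal under the exponential time hypothesis (ETH) \citep{froese2026}. We show that for CNNs, guaranteed accuracy and independence of the input length can be had together.

We combine two known ideas. The first is to let a storage function depend on a finite stretch of the switching signal. For switched linear systems with switching described by a finite graph, this gives asymptotically exact LMI tests for the $\ell_2$ gain \citep{lee2006,essick2014,philippe2016}. In a CNN the switching is generated by the real-valued input, and no such graph need exist. The second idea is that the norm of a band matrix is nearly attained on a window whose length depends only on the bandwidth and the accuracy \citep{hagger2016}. Weighted windows give sharp bounds of this type for pseudospectra \citep{chandler2024}. We use sine weights to average finite-horizon storage functions, which produces an explicit solution of the LMIs with a sharp error bound.

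Our main contribution is a dissipativity condition that contains the certificates of \citet{pauli2023} and is also necessary, up to the factor $1/\cos(\pi/2m)$ at level $m$. It yields an approximation scheme for the true Lipschitz constant, and we prove matching lower bounds. The price is that the LMIs are no longer layer-wise, and that their number is exponential in the depth, the receptive field and $m$. Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} proves the main theorem and its computational consequences. Section~\ref{sec:worst} constructs worst-case networks, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: For $X\succeq0$ we write $\|v\|_X^2=v^\top Xv$, and for a signal, $\|\cdot\|_X^2$ is summed over its samples. Norms without a subscript are Euclidean or spectral, and $\Lip$ is the Euclidean Lipschitz constant. The difference of a signal along two trajectories is marked by $\Delta$. Piecewise affine functions are continuous and have finitely many pieces. In statements on algorithms, all data are rational and $Z$ is their encoding length, with layer sizes written in unary.

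\section{Problem statement}\label{sec:problem}
We use the architecture of \citet{pauli2023}. Its \emph{convolutional part} has $p$ layers with signals $w^i_t\in\bbR^{c_i}$, $t\ge1$, where $w^0$ is the input and $w^i_t=0$ for $t\le0$. A convolutional layer is given by
\begin{equation*}
w^i_t=\phi_i\Big(b_i+\sum_{j=0}^{\ell_i-1}K^i_jw^{i-1}_{t-j}\Big),
\end{equation*}
where the element-wise activation $\phi_i$ is Lipschitz continuous. In a pooling layer of size $\ell_i$, the sample $w^i_t$ is the channel-wise mean or maximum of $w^{i-1}_{\ell_i(t-1)+1},\dots,w^{i-1}_{\ell_it}$. For a fixed input length, the $N_p$ samples of $w^p$ may be stacked and passed to a fully connected \emph{head}
\begin{equation*}
w^i=\phi_i(W_iw^{i-1}+b_i),\quad p<i<l,\qquad w^l=W_lw^{l-1}+b_l .
\end{equation*}
The head is \emph{affine} if $l=p+1$.

Let $s_i$ be the product of the pooling sizes among the first $i$ layers, and let $r_i=\sum_j(\ell_j-1)s_{j-1}$, summed over the convolutional layers $j\le i$. The receptive field has length $r_p+s_p$. Let $\beta$ be the smallest positive multiple of $s_p$ with $\beta\ge r_p$. We cut the input into blocks $u_1,u_2,\dots$ of $\beta$ samples, so that
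\[
u_k\in\bbR^d,\qquad d=\beta c_0\le(r_p+s_p)c_0 ,
\]
and we cut $w^p$ into blocks $y_1,y_2,\dots$ of $\beta/s_p$ samples. Note that $d$ depends neither on the input length nor on the hidden channel sizes.

Let $\Phi_T$ map $(u_1,\dots,u_T)$ to $(y_1,\dots,y_T)$. For a $c_p\times c_p$ output weight $X\succeq0$, we define
\[
L_T=\sup_{u_a\ne u_b}\frac{\|\Phi_T(u_a)-\Phi_T(u_b)\|_X}{\|u_a-u_b\|},\qquad L_\infty=\sup_{T\ge1}L_T .
\]
Appending the same samples to both inputs cannot decrease this quotient. Hence $L_T$ is nondecreasing, and $L_\infty$ is the smallest Lipschitz bound that is valid for every input length.

\begin{problem}\label{problem}
Given a 1D CNN and $\eps\in(0,1]$, find $\gamma$ with $L\le\gamma\le(1+\eps)L$. Here $L=L_\infty$ if the CNN has no head, and otherwise $L$ is its Lipschitz constant.
\end{problem}

\citet{pauli2023} solve this problem without the second inequality.

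\section{Dissipativity-based Lipschitz bounds with guaranteed accuracy}\label{sec:main}
To address Problem~\ref{problem}, we view the whole convolutional part as one system that reads a block per step. Its state $x_k$ collects, for each convolutional layer $i$, the last $\ell_i-1$ samples of $w^{i-1}$ at the end of block $k$. We encode the zero padding by a symbol $u_0=\circ$.

\begin{lemma}\label{lem:block}
There are maps $F$ and $G$, Lipschitz continuous in their real arguments, such that $F(\circ)=x_0=0$ and
\begin{equation}\label{eq:block}
x_k=F(u_k),\qquad y_k=G(u_{k-1},u_k),\qquad k\ge1 .
\end{equation}
They are piecewise affine if the activations are.
\end{lemma}
The proof is in Appendix 1. Our storage functions depend on the derivatives of these maps along a few consecutive blocks.

\begin{definition}[Words]
Let $u_0\in\bbR^d\cup\{\circ\}$ and $u_1,\dots,u_{m-1}\in\bbR^d$. This sequence is \emph{regular} if all derivatives
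\[
B_k=F'(u_k),\qquad J_k=\begin{bmatrix}C_k&D_k\end{bmatrix}=G'(u_{k-1},u_k)
\]
along it exist, where derivatives with respect to $\circ$ are zero matrices with $d$ columns. Its \emph{word} is $\omega=(B_0,J_1,B_1,\dots,J_{m-1},B_{m-1})$. The set of all words of regular sequences of length $m$ is $\calW_m$.
\end{definition}

For $m\ge2$, deleting the last two entries of $\omega\in\calW_m$ gives a word $\omega^-\in\calW_{m-1}$, and deleting the first two gives $\omega^+\in\calW_{m-1}$. We look for $d\times d$ matrices $P(\omega')\succeq0$, $\omega'\in\calW_{m-1}$, such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}P(\omega^-)&0\\0&\gamma^2I-P(\omega^+)\end{bmatrix}-J_1^\top(I\otimes X)J_1\succeq0
\qquad\forall\,\omega=(B_0,J_1,\dots)\in\calW_m .
\end{equation}
Let $\gamma_m$ be the infimum of all $\gamma\ge0$ for which \eqref{eq:LMI} is feasible.

\begin{theorem}\label{thm:main}
Let the convolutional part of a 1D CNN, $X\succeq0$, $\gamma\ge0$ and $m\ge2$ be given.
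\begin{enumerate}
\item If \eqref{eq:LMI} is feasible, then $L_\infty\le\gamma$.
\item If $\gamma\ge L_m/\cos\frac{\pi}{2m}$, then \eqref{eq:LMI} is feasible.
\item Condition \eqref{eq:LMI} is also feasible if a constant matrix $\bar P\succeq0$ satisfies
\begin{equation}\label{eq:constant}
\|\Delta x_k\|_{\bar P}^2-\|\Delta x_{k-1}\|_{\bar P}^2\le\gamma^2\|\Delta u_k\|^2-\|\Delta y_k\|_X^2,\qquad k\ge1,
\end{equation}
along all pairs of trajectories. Such a matrix exists whenever the layer-wise LMIs of \citet{pauli2023} certify $\gamma$ with output weight $X$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:sandwich}
L_m\;\le\;L_\infty\;\le\;\gamma_m\;\le\;\frac{L_m}{\cos\frac{\pi}{2m}},
\end{equation}
and $L_\infty<\gamma$ holds if and only if $\gamma_m<\gamma$ for some $m$.
\end{theorem}

\begin{proof}
Parts (ii) and (iii) are Lemmas~\ref{lem:converse} and~\ref{lem:constant} below. For (i), fix $T$. By the theorems of Rademacher and Fubini, $(\circ,u_1,\dots,u_{T+m})$ is regular for almost every input. For such an input, let $P_k$ be the value of $P$ at the word of $(u_k,\dots,u_{k+m-2})$. Take $v_1,\dots,v_T\in\bbR^d$ and $v_0=0$. Condition \eqref{eq:LMI} for the word of $(u_{k-1},\dots,u_{k+m-2})$ gives
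\[
\|C_kv_{k-1}+D_kv_k\|_X^2\le\|v_{k-1}\|_{P_{k-1}}^2-\|v_k\|_{P_k}^2+\gamma^2\|v_k\|^2 .
\]
Summing over $k=1,\dots,T$ and using $P_T\succeq0$, we obtain $\|\Phi_T'(u)v\|_X\le\gamma\|v\|$ for almost every $u$ and all $v$. The Lipschitz constant of a Lipschitz map on $\bbR^{Td}$ is the essential supremum of the norm of its derivative, so $L_T\le\gamma$.
\end{proof}

The factor in \eqref{eq:sandwich} does not depend on the network. It is $\sqrt2$ for $m=2$, below $1.083$ for $m=4$ and below $1.01$ for $m=12$. Section~\ref{sec:storage} constructs the storage functions, Section~\ref{sec:head} treats the head, and Section~\ref{sec:SDP} turns to computation.

\subsection{Storage functions for convolutional and pooling layers}\label{sec:storage}
Knowing $L_m$ bounds the available storage of \citet{willems1972} only over short horizons. Each step shortens the horizon by one, so none of these finite-horizon functions need be a storage function on its own. We therefore average over the horizon, with the following weights.

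\begin{lemma}\label{lem:weights}
Let $m\ge2$, $\vartheta=\frac{\pi}{2m}$ and $\chi_j=\sin((2j+1)\vartheta)$. Then $\sum_{j=0}^{m-1}\chi_j^2=m/2$, and all output blocks $y,y'$ satisfy
\[
\sum_{j=1}^{m-1}\|\chi_jy+\chi_{j-1}y'\|_X^2\ge\frac m2\cos^2\vartheta\,\|y+y'\|_X^2 .
\]
\end{lemma}
\begin{proof}
The $m$-th roots of unity sum to zero. With the double angle formulas, this gives
\[
\sum_{j=0}^{m-1}\chi_j^2=\sum_{j=1}^{m-1}\sin^2(2j\vartheta)=\frac m2,\qquad\sum_{j=1}^{m-1}\sin(2j\vartheta)\cos(2j\vartheta)=0 .
\]
By the addition formula,
$\chi_jy+\chi_{j-1}y'=\cos\vartheta\sin(2j\vartheta)(y+y')+\sin\vartheta\cos(2j\vartheta)(y-y')$.
When we square and sum, the mixed terms cancel and the terms in $y-y'$ are nonnegative.
\end{proof}

\begin{lemma}\label{lem:converse}
Condition \eqref{eq:LMI} is feasible for every $\gamma\ge L_m/\cos\vartheta$.
\end{lemma}
\begin{proof}
Let $\omega\in\calW_n$ with $n\le m$. For $0\le j<n$ we define
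\[
V_j^\omega(v_0)=\sup_{v_1,\dots,v_j}\ \sum_{k=1}^j\Big(\|C_kv_{k-1}+D_kv_k\|_X^2-L_m^2\|v_k\|^2\Big),
\]
so that $V_0^\omega=0$ and $V_j^\omega$ depends only on $J_1,\dots,J_j$. The map $(u_0,\dots,u_j)\mapsto(G(u_{k-1},u_k))_{k=1}^j$ is $\Phi_{j+1}$ without its first output block, or $\Phi_j$ if $u_0=\circ$. In both cases it is $L_m$-Lipschitz. Differentiating it at a sequence that generates $\omega$ gives
\[
\sum_{k=1}^j\|C_kv_{k-1}+D_kv_k\|_X^2\le L_m^2\sum_{k=0}^j\|v_k\|^2 .
\]
Together with the choice $v_1=\dots=v_j=0$, this shows
\begin{equation}\label{eq:Vbound}
0\le V_j^\omega(v)\le L_m^2\|v\|^2 .
\end{equation}
A finite partial supremum of a quadratic form is a quadratic form, given by a generalized Schur complement. Hence, for $\omega'\in\calW_{m-1}$,
\[
S^{\omega'}(v)=\sum_{j=0}^{m-2}\chi_j^2V_j^{\omega'}(v)+\chi_{m-1}^2L_m^2\|v\|^2
\]
is a positive semidefinite quadratic form.

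Now let $\omega\in\calW_m$, $v,v'\in\bbR^d$ and $1\le j\le m-1$. In the definition of $V_j^\omega(\chi_jv)$, we fix $v_1=\chi_{j-1}v'$ and take the supremum over the other variables. This yields
\[
\|\chi_jC_1v+\chi_{j-1}D_1v'\|_X^2\le\chi_j^2V_j^\omega(v)-\chi_{j-1}^2V_{j-1}^{\omega^+}(v')+\chi_{j-1}^2L_m^2\|v'\|^2 .
\]
We sum over $j$. For $j\le m-2$ we have $V_j^\omega=V_j^{\omega^-}$, and for $j=m-1$ we use \eqref{eq:Vbound}, so the first terms on the right add up to at most $S^{\omega^-}(v)$. The other terms add up to $-S^{\omega^+}(v')+L_m^2\|v'\|^2\sum_{j=0}^{m-1}\chi_j^2$. By Lemma~\ref{lem:weights},
\[
\frac m2\cos^2\vartheta\,\|C_1v+D_1v'\|_X^2\le S^{\omega^-}(v)-S^{\omega^+}(v')+\frac m2L_m^2\|v'\|^2 .
\]
This implies \eqref{eq:LMI} with $v^\top P(\omega')v=2S^{\omega'}(v)/(m\cos^2\vartheta)$.
\end{proof}

\begin{lemma}\label{lem:constant}
The layer-wise LMIs of \citet[Section~3.4]{pauli2023} imply \eqref{eq:constant}, and \eqref{eq:constant} implies that \eqref{eq:LMI} is feasible for every $m\ge2$.
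\end{lemma}
\begin{proof}
Let $x^i_t$ stack $w^{i-1}_{t-\ell_i+2},\dots,w^{i-1}_t$. By \citet[Appendix~1 and Section~3.3]{pauli2023}, their LMIs provide matrices $P_i\succeq0$ and $X_0=\gamma^2I,X_1,\dots,X_p=X$ such that
\begin{align*}
\|\Delta x^i_t\|_{P_i}^2-\|\Delta x^i_{t-1}\|_{P_i}^2&\le\|\Delta w^{i-1}_t\|_{X_{i-1}}^2-\|\Delta w^i_t\|_{X_i}^2&&\text{in convolutional layers},\\
0&\le\sum_{j=1}^{\ell_i}\|\Delta w^{i-1}_{\ell_i(t-1)+j}\|_{X_{i-1}}^2-\|\Delta w^i_t\|_{X_i}^2&&\text{in pooling layers}.
\end{align*}
Here $X_i$ is their $-\widetilde Q_i$, divided by the product of the sizes of all later average pooling layers. Summing over all layers and all samples of block $k$ gives \eqref{eq:constant} with $\bar P=\blkdiag(P_i)$.

Next, let $(u_0,u_1,\dots)$ generate $\omega$. We apply \eqref{eq:constant} with $k=2$ to the inputs $(u_0,u_1)$ and $(u_0+\delta v,u_1+\delta v')$, or with $k=1$ to $u_1$ and $u_1+\delta v'$ if $u_0=\circ$. Dividing by $\delta^2$ and letting $\delta\to0$ gives
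\[
\|B_1v'\|_{\bar P}^2-\|B_0v\|_{\bar P}^2\le\gamma^2\|v'\|^2-\|C_1v+D_1v'\|_X^2 .
\]
This is \eqref{eq:LMI} for $P(\omega')=B^\top\bar PB$, where $B$ is the first entry of $\omega'$.
\end{proof}

\subsection{Bounds for fully connected layers}\label{sec:head}
A head weights each position differently, which a single matrix $X$ cannot express. To retain an accuracy guarantee, we apply the shifting technique of \citet{baker1994} to the gradient. In this subsection all activations are piecewise affine. We may assume that the input consists of $T$ full blocks, since we can lengthen it and append zero columns to $W_{p+1}$.

Let $\calM$ be the finite set of products $W_l\Sigma_{l-1}W_{l-1}\cdots\Sigma_{p+1}W_{p+1}$, where $\Sigma_i$ is diagonal and its diagonal entries are slopes of pieces of $\phi_i$. We set
\[
L^\sharp=\max_{M\in\calM}\Lip(M\Phi_T).
\]
For an affine head, $L^\sharp$ is the Lipschitz constant of the CNN. Further, $\Lip(M\Phi_T)$ is the supremum of $\Lip(e^\top M\Phi_T)$ over unit vectors $e$, so we study scalar functions $\psi=\sum_{k=1}^Tv_k^\top y_k$. With $v_{T+1}=0$, we put
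\[
g_k=\|\nabla_{u_k}\psi\|^2=\|D_k^\top v_k+C_{k+1}^\top v_{k+1}\|^2,\qquad 1\le k\le T,
\]
and $g_k=0$ for all other integers $k$. Let $\Gamma_t$ be the maximum of $g_{t+1}+\dots+g_{t+m-2}$ over regular inputs. It involves only blocks with indices $t,\dots,t+m-1$, so it is a maximum over words of length $m$.

\begin{proposition}\label{prop:head}
The number $L^\sharp$ is the largest Lipschitz constant of the CNN over all choices of the biases in its head. Moreover, for $m\ge3$,
\begin{equation}\label{eq:shift}
\Lip(\psi)^2\le\frac1{m-2}\sum_{t\in\mathbb Z}\Gamma_t\le\frac m{m-2}\Lip(\psi)^2 .
\end{equation}
\end{proposition}
The proof is in Appendix 2. In particular, no bound that ignores the biases of the head, such as those of \citet{fazlyab2019} and \citet{pauli2023,pauli2024}, can be smaller than $L^\sharp$.

\subsection{Semidefinite program and approximation scheme}\label{sec:SDP}
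For smooth activations, $\calW_m$ is in general infinite. For piecewise affine ones, let $c=\max_{i\le p}c_i$, and let $\kappa\ge1$ bound the pooling sizes and the number of breakpoints of each activation.

\begin{lemma}\label{lem:count}
For piecewise affine activations, $|\calW_m|\le2(\mathrm ec\kappa)^{pdm}$. The words with $u_0=\circ$, the words with $u_0\ne\circ$ and the Jacobians of $\Phi_m$ can be listed in time $(\mathrm ec\kappa)^{pdm}\operatorname{poly}(Z,d,m)$.
\end{lemma}
This is the usual enumeration of linear regions, as in \citet{froese2026}, applied to $m$ blocks. Appendix 3 gives the details. Thus \eqref{eq:LMI} is a finite system of LMIs of dimension $2d$ that does not depend on the input length. It is linear in $(\gamma^2,X,P)$, so it can be coupled with the LMIs of \citet{pauli2023} for the head,
\begin{equation}\label{eq:FC}
Y_p=I_{N_p}\otimes X,\qquad
\begin{bmatrix}Y_{i-1}&-W_i^\top\Lambda_i\\-\Lambda_iW_i&2\Lambda_i-Y_i\end{bmatrix}\succeq0\quad(p<i<l),\qquad Y_{l-1}\succeq W_l^\top W_l ,
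\end{equation}
with symmetric $Y_i$ and diagonal $\Lambda_i\succeq0$.

\begin{corollary}\label{cor:scheme}
Let all activations be piecewise affine and let $\eps\in(0,1]$.
\begin{enumerate}
\item If the activations are slope-restricted on $[0,1]$, then for each $m\ge2$ the SDP
\[
\min_{\gamma^2,X,P,Y,\Lambda}\gamma^2\quad\text{s.\,t.}\quad\eqref{eq:LMI},\ \eqref{eq:FC}
\]
gives a Lipschitz bound for the CNN that is at most the bound of \citet{pauli2023}.
\item A number $\gamma$ with $L_\infty\le\gamma\le(1+\eps)L_\infty$ can be computed in time $Z^{O(pd/\sqrt\eps)}$.
\item For a head with $n_l$ outputs, a number $\gamma$ with $L^\sharp\le\gamma\le(1+\eps)L^\sharp$ can be computed in time $|\calM|\,(2n_l/\eps)^{O(n_l)}Z^{O(pd/\eps)}$.
\end{enumerate}
Parts (ii) and (iii) solve Problem~\ref{problem} for CNNs with no head or an affine head.
\end{corollary}
The proof is also in Appendix 3.

\begin{remark}
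By \eqref{eq:sandwich}, a bound obtained by any method for $m$ blocks extends to all lengths after division by $\cos\frac\pi{2m}$. No words have to be listed for this. The fully convolutional example of \citet[Fig.~2]{pauli2023} has $\beta=6$, and their plotted LipSDP-Neuron bound at length $60$ is $135.9$. Taking this value as given, we obtain $L_\infty\le135.9/\cos\frac\pi{20}<137.6$, whereas their length-independent bound is $140.3$.
\end{remark}

\begin{remark}
The proof of \eqref{eq:sandwich} uses only the form \eqref{eq:block}. A 2D CNN with the same one-sided padding has this form along either axis when the length of the other axis is fixed. Applying \eqref{eq:sandwich} twice shows that its Lipschitz constant on any image size is at most its constant on $m\times m$ blocks divided by $\cos^2\frac\pi{2m}$.
\end{remark}

\section{Worst-case examples}\label{sec:worst}
We now show that the accuracy and the running times above are optimal in the worst case. All networks in this section use ReLU activations, no pooling and $X=I$.

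\subsection{Networks without a head}
Write $u_k=(a_k,z_k)\in\bbR\times\bbR^{d-1}$. Let $h(z,z')\ge0$ be computed by a ReLU network and satisfy $h(0,\cdot)=0$. The \emph{gated filter} of $h$ is
\begin{equation}\label{eq:gate}
y_k=\min\{\ReLU(a_{k-1}+a_k),\ \eta h(z_{k-1},z_k)\},
\end{equation}
where $\eta>0$ is so small that $\eta\Lip(h)\le\mu$ for a chosen $\mu\in(0,1]$. This is a CNN whose first layer has kernel size $2$ and whose other layers have kernel size $1$, so $\beta=1$ and $F(u)=u$. A \emph{chain} is a sequence $z_1,\dots,z_j$ with $h(z_{k-1},z_k)>0$ for $k=2,\dots,j$. Let $\tau\le\infty$ be the supremum of the number of points in a chain.

\begin{lemma}\label{lem:gate}
If $T,\tau\ge2$, then the gated filter has $L_T=2\cos\frac{\pi}{2\min\{T,\tau\}}$.
\end{lemma}
\begin{proof}
Near almost every input, $y_k$ coincides with $0$, with $\eta h$ or with $a_{k-1}+a_k$. In the last case we call row $k$ of the Jacobian \emph{open}. This requires $h(z_{k-1},z_k)>0$ and hence $k\ge2$. Open rows involve only the $a$-columns, and the other rows involve only the $z$-columns. The norm of the Jacobian is therefore the larger of the norms of these two parts.

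The $z$-part has norm at most $\sqrt2\mu\le2\cos\frac\pi4$, because each row has norm at most $\mu$ and each $z_k$ enters at most two rows. The $a$-part splits into one block per maximal run of open rows. A run of $j-1$ rows belongs to a chain of $j$ points, and its block $A$ is the $(j-1)\times j$ bidiagonal matrix of ones. The largest eigenvalue of $AA^\top=\operatorname{tridiag}(1,2,1)$ is $2+2\cos\frac\pi j=4\cos^2\frac\pi{2j}$. This proves the upper bound. Conversely, along any chain all rows $2,\dots,j$ are open when the $a_k$ are small and positive.
\end{proof}

The Lipschitz constant thus reveals the length of the longest chain, and chains can encode computations.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item For every $m\ge2$ there is a network with $\gamma_m=L_\infty/\cos\frac\pi{2m}>0$, and there is one with $L_\infty=L_m/\cos\frac\pi{2m}>0$.
\item Under ETH there are $\alpha,\eps_0>0$ such that, for all fixed $p\ge5$, $d\ge4$ and $0<\eps\le\eps_0$, no algorithm solves Problem~\ref{problem} for networks without a head in time $O(Z^{\alpha pd/\sqrt\eps})$.
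\item There is a fixed architecture with five input channels for which it is undecidable whether given rational parameters satisfy $L_\infty\le1$. The set of such parameters is not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $d=2$ and $h(z,z')=\ReLU(\min\{z,\,z'-z-1,\,m-z'\})$. A chain with $j\ge2$ points has $j-1<z_j<m$, and the points $z_k=k-1+\frac k{2m}$, $k=1,\dots,m$, form a chain. Hence $\tau=m$ and $L_\infty=2\cos\frac\pi{2m}$. With small positive $a_k$, this chain generates a word $\omega\in\calW_m$ in which all $B_k=I$ and all $J_k=\begin{bmatrix}1&0&1&0\end{bmatrix}$. Thus $\omega^-=\omega^+$, and testing \eqref{eq:LMI} with $(1,0,1,0)^\top$ gives $\gamma^2\ge4$. By \eqref{eq:sandwich}, $\gamma_m=2$. For the second network take $h(z,z')=\ReLU(z)$, which has $\tau=\infty$. Parts (ii) and (iii) are proved in Appendices 4 and 5.
\end{proof}

By (ii), the exponent in Corollary~\ref{cor:scheme}(ii) has the right order in $p$, $d$ and $\eps$ simultaneously. By (iii), no sound system of finite, algorithmically checkable certificates can certify all valid bounds $\gamma\ge L_\infty$, whereas Theorem~\ref{thm:main} certifies all $\gamma>L_\infty$. Lower bounds of the first kind are known for planar and geometric approximation schemes \citep{marx2007}. Undecidability is known for boundedness of matrix products \citep{blondel2000} and for neural networks in feedback loops \citep{korda2021}. The networks here have finite memory and no feedback.

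\subsection{Networks with a head}
Corollary~\ref{cor:scheme}(iii) has $1/\eps$ in place of $1/\sqrt\eps$, and for nonlinear heads it uses worst-case biases. Both differences are necessary.

\begin{proposition}\label{prop:headlimits}\leavevmode
\begin{enumerate}
\item For networks with an affine head and one output, Theorem~\ref{thm:limits}(ii) holds with the time bound $O(Z^{\alpha pd/\eps})$.
\item For $p=d=1$, $c_1=3$ and a head with four ReLU neurons and given biases, it is NP-hard to decide whether the Lipschitz constant is positive. Hence it is NP-hard to approximate it within any factor.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is proved in Appendix 4. For (ii), take an instance of Subset Sum with positive integers $q_1,\dots,q_T$ and a positive integer target $q$. Let the convolutional layer output $\ReLU(u_k)$, $\ReLU(u_k-\frac12)$ and $\ReLU(u_k-1)$. The projection $t_k$ of $u_k$ onto $[0,1]$ and the number $e_k=\min\{t_k,1-t_k\}$ are linear in these outputs. A head with four neurons computes
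\[
\ReLU\Big(\tfrac12-\Big|\sum_kq_kt_k-q\Big|-\sum_kq_ke_k\Big),
\]
which vanishes at $u=0$. It equals $\frac12$ at the indicator vector of a solution. Wherever it is positive, rounding the $t_k$ gives a subset whose sum is within $\frac12$ of $q$, and hence equal to $q$. So the network is nonconstant exactly if the instance is solvable.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We turned the dissipativity test for 1D CNNs into a hierarchy that converges to the true Lipschitz constant, with a sharp error factor that does not depend on the network. We also determined, under ETH, the order of the exponent needed to reach a given accuracy. The results are theoretical, and the worst-case number of words is far too large for networks with long receptive fields. It remains to find out how many words occur in trained networks, and how far they can be merged without losing the guarantee.

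\begin{thebibliography}{99}\small
\bibitem[Baker(1994)]{baker1994} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41(1), 1994.
\bibitem[Blondel and Tsitsiklis(2000)]{blondel2000} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41(2), 2000.
\bibitem[Chandler-Wilde et~al.(2024)]{chandler2024} S.~Chandler-Wilde, R.~Chonchaiya, and M.~Lindner. On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators. arXiv:2401.03984, 2024.
\bibitem[Essick et~al.(2014)]{essick2014} R.~Essick, J.-W. Lee, and G.~E. Dullerud. Control of linear switched systems with receding horizon modal information. \emph{IEEE Trans. Automat. Control}, 59(9), 2014.
\bibitem[Fazlyab et~al.(2019)]{fazlyab2019} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In \emph{NeurIPS}, 2019.
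\bibitem[Froese et~al.(2026)]{froese2026} V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.
\bibitem[Gramlich et~al.(2023)]{gramlich2023} D.~Gramlich, P.~Pauli, C.~W. Scherer, F.~Allg\"ower, and C.~Ebenbauer. Convolutional neural networks as 2-D systems. arXiv:2303.03042, 2023.
\bibitem[Hagger et~al.(2016)]{hagger2016} R.~Hagger, M.~Lindner, and M.~Seidel. Essential pseudospectra and essential norms of band-dominated operators. \emph{J. Math. Anal. Appl.}, 437, 2016.
\bibitem[Impagliazzo et~al.(2001)]{ipz2001} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63(4), 2001.
\bibitem[Jordan and Dimakis(2020)]{jordan2020} M.~Jordan and A.~G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. In \emph{NeurIPS}, 2020.
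\bibitem[Korda(2021)]{korda2021} M.~Korda. Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity. arXiv:2102.02273, 2021.
\bibitem[Lee and Dullerud(2006)]{lee2006} J.-W. Lee and G.~E. Dullerud. Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems. \emph{SIAM J. Control Optim.}, 45(4), 2006.
\bibitem[Marx(2007)]{marx2007} D.~Marx. On the optimality of planar and geometric approximation schemes. In \emph{FOCS}, 2007.
\bibitem[Matiyasevich and S\'enizergues(2005)]{ms2005} Y.~Matiyasevich and G.~S\'enizergues. Decision problems for semi-Thue systems with a few rules. \emph{Theoret. Comput. Sci.}, 330(1), 2005.
\bibitem[Paterson(1970)]{paterson1970} M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.}, 49, 1970.
\bibitem[P\u{a}tra\c{s}cu and Williams(2010)]{pw2010} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.
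\bibitem[Pauli et~al.(2023)]{pauli2023} P.~Pauli, D.~Gramlich, and F.~Allg\"ower. Lipschitz constant estimation for 1D convolutional neural networks. In \emph{L4DC}, 2023. arXiv:2211.15253.
\bibitem[Pauli et~al.(2024)]{pauli2024} P.~Pauli, D.~Gramlich, and F.~Allg\"ower. Lipschitz constant estimation for general neural network architectures using control tools. arXiv:2405.01125, 2024.
\bibitem[Philippe et~al.(2016)]{philippe2016} M.~Philippe, R.~Essick, G.~Dullerud, and R.~Jungers. Extremal storage functions and minimal realizations of discrete-time linear switching systems. arXiv:1609.05779, 2016.
\bibitem[Splittgerber(2026)]{splittgerber2026} T.~A. Splittgerber. ExLipBaB: Exact Lipschitz constant computation for piecewise linear neural networks. arXiv:2602.15499, 2026.
\bibitem[Sulehman and Mu(2024)]{sulehman2024} Y.~Sulehman and T.~Mu. Scalable Lipschitz estimation for CNNs. arXiv:2403.18613, 2024.
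\bibitem[Telgarsky(2016)]{telgarsky2016} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem[Willems(1972)]{willems1972} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Arch. Ration. Mech. Anal.}, 45, 1972.
\bibitem[Xu and Sivaranjani(2024)]{xu2024} Y.~Xu and S.~Sivaranjani. ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\section*{Appendix}

\subsection*{Appendix 1: Proof of Lemma \ref{lem:block}}
\begin{proof}
We claim that, if $(t-1)s_i\ge r_i$, then $w^i_t$ is computed without any padded zero from the input samples with indices in $((t-1)s_i-r_i,\,ts_i]$. This is clear for $i=0$. The earliest sample $w^{i-1}_{t'}$ used by $w^i_t$ has $t'=t-\ell_i+1$ in a convolutional layer and $t'=\ell_i(t-1)+1$ in a pooling layer. In both cases $(t'-1)s_{i-1}-r_{i-1}=(t-1)s_i-r_i$. The latest sample $w^{i-1}_{t''}$ has $t''s_{i-1}=ts_i$. The claim follows by induction.

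A sample $w^{i-1}_t$ stored in $x_k$ satisfies $ts_{i-1}\le k\beta$ and
\[
(t-1)s_{i-1}-r_{i-1}\ge k\beta-(\ell_i-1)s_{i-1}-r_{i-1}=k\beta-r_i\ge(k-1)\beta .
\]
Hence $x_k$ is computed from $u_k$ alone. Since $s_p$ divides $\beta$, the formula $F$ is the same for all $k\ge1$, and no pooling window crosses the boundary of a block. Convolutions reach into the previous block only through $x_{k-1}$. So $y_k=g(x_{k-1},u_k)$ for a fixed map $g$, and we set $G(u,u')=g(F(u),u')$. Both $F$ and $g$ are compositions of affine maps, activations and maxima.
\end{proof}

\subsection*{Appendix 2: Proof of Proposition \ref{prop:head}}
\begin{proof}
Fix any biases. Near almost every input, all signals are affine, and each preactivation in the head is either constant or stays inside one piece of its activation. There the Jacobian of the CNN is $M\Phi_T'(u)$ for some $M\in\calM$, since a constant preactivation can be assigned any slope. So the Lipschitz constant is at most $L^\sharp$. Conversely, choose $M$ and a point $u$ near which $\Phi_T$ is affine with $\|M\Phi_T'(u)\|=L^\sharp$. Choose $b_{p+1},b_{p+2},\dots$ in turn so that each preactivation at $u$ lies in the interior of a piece with the slope prescribed by $M$. Then the CNN has the Jacobian $M\Phi_T'(u)$ at $u$.

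For \eqref{eq:shift}, note that $\Lip(\psi)^2$ is the maximum of $\sum_kg_k$ over regular inputs. Each index $k$ lies in exactly $m-2$ of the sets $\{t+1,\dots,t+m-2\}$, which gives the first inequality. A piecewise affine map is affine near each point at which it is differentiable. Hence $\Gamma_t$ is attained on a nonempty open set of values of the blocks that it involves. For all $t$ in one residue class modulo $m$, these groups of blocks are disjoint. The product of the open sets contains a regular input, and this input attains all $\Gamma_t$ of the class at once. Their sum is therefore at most $\Lip(\psi)^2$. Adding over the $m$ classes gives the second inequality.
\end{proof}

\subsection*{Appendix 3: Proofs of Lemma \ref{lem:count} and Corollary \ref{cor:scheme}}
\begin{proof}[Proof of Lemma \ref{lem:count}]
Run the network on $m$ blocks. We subdivide $\bbR^{md}$, layer by layer, into open polyhedra with dense union on which all signals so far are affine. On such a cell, a convolutional layer compares at most $mdc$ affine functions with at most $\kappa$ breakpoints each. A maximum pooling layer makes at most $(mdc/\ell_i)\binom{\ell_i}2\le mdc\kappa$ comparisons. An arrangement of at most $n$ hyperplanes in $\bbR^D$, $n\ge D$, has at most $\sum_{j\le D}\binom nj\le(\mathrm en/D)^D$ regions. So each layer multiplies the number of cells by at most $(\mathrm ec\kappa)^{md}$. Inserting the hyperplanes one at a time, with linear programs to discard empty cells, lists the final cells and their affine maps in the stated time.

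Each final cell determines the word of its $m$ blocks, and the word of $\circ$ followed by its first $m-1$ blocks. Every word arises in this way, because it is constant near a regular sequence and the union of the cells is dense.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scheme}]
(i) Condition \eqref{eq:FC} forces $X\succeq0$. Slope restriction gives $(\Delta w^i)^\top\Lambda_i(W_i\Delta w^{i-1}-\Delta w^i)\ge0$, so \eqref{eq:FC} implies
$\|\Delta w^l\|^2\le\|\Delta w^{l-1}\|^2_{Y_{l-1}}\le\dots\le\|\Delta w^p\|_X^2$.
The bound is thus valid by Theorem~\ref{thm:main}(i). By Theorem~\ref{thm:main}(iii), every feasible point of the SDP of \citet{pauli2023} gives a feasible point with the same $\gamma$.

(ii) Let $m=\lceil3/\sqrt\eps\rceil$. Since $1/\cos x\le1+x^2$ on $[0,1]$, we have $1/\cos\frac\pi{2m}\le1+\eps/3$. The number $L_m$ is the largest weighted norm of the Jacobians listed in Lemma~\ref{lem:count}. By bisection we find a rational $\hat L$ with $L_m\le\hat L\le(1+\eps/3)L_m$. By \eqref{eq:sandwich}, $\gamma=(1+\eps/3)\hat L$ has the required property.

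(iii) A grid gives a set of $(2n_l/\eps)^{O(n_l)}$ rational vectors $e$ in the unit ball such that $\|y\|\le(1+\eps/4)\max_ee^\top y$ for all $y$. Then
\[
\max_{M,e}\Lip(e^\top M\Phi_T)\le L^\sharp\le(1+\eps/4)\max_{M,e}\Lip(e^\top M\Phi_T).
\]
For $m=2+\lceil4/\eps\rceil$, \eqref{eq:shift} bounds each of these constants from above within the factor $1+\eps/4$. It requires at most $T+m$ numbers $\Gamma_t$, each read off from the words with $u_0\neq\circ$ if $t\ge1$, and from those with $u_0=\circ$ otherwise. We round the square root upwards within another factor $1+\eps/4$, and $(1+\eps/4)^3\le1+\eps$.
\end{proof}

\subsection*{Appendix 4: Proofs of Theorem \ref{thm:limits}(ii) and Proposition \ref{prop:headlimits}(i)}
We reduce from Subset Sum through $k$-SUM, whose hardness under ETH is due to \citet{pw2010}, and we use iterated sawtooth maps as in \citet{telgarsky2016}. ETH states that for some $s'>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{s'n})$. By \citet{ipz2001}, $n$ may be replaced by the number of variables plus clauses. The textbook reduction to Subset Sum creates two items per variable and per clause. So under ETH there is $s>0$ such that Subset Sum with $b$ items of $O(b)$ bits cannot be decided in time $2^{sb}\operatorname{poly}(b)$.

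\begin{proof}
\emph{Lists.} Let $\bar d=d-3$ and $\bar p=p-4$, and let $n\ge1$ be chosen below. Split the items into $n\bar d\bar p$ groups of nearly equal size, indexed by $(j,i,t)$ with $1\le j\le n$, $1\le i\le\bar d$ and $0\le t<\bar p$. List the subset sums of each group as $A_{jit}(1),\dots,A_{jit}(H)$, where $H=2^{\lceil b/(n\bar d\bar p)\rceil}$ and repetitions are allowed. Subtract the target from the entries of one list. A \emph{$j$-sum} is a sum of one entry from each list with first index $j$. The instance is solvable exactly if there are $j$-sums, $j=1,\dots,n$, that add up to zero.

\emph{Selecting entries.} Let $U_\nu=[2\nu,2\nu+1]$ for $\nu=1,\dots,H$, and let $U$ be their union. Define $E$ and $f_{jit}$ by
\[
E(2\nu)=2,\qquad E(2\nu+1)=2H+1,\qquad f_{jit}(2\nu)=f_{jit}(2\nu+1)=A_{jit}(\nu),
\]
interpolated linearly and extended by constants. Each $f_{jit}$ is $R$-Lipschitz for $R=1+2\max|A_{jit}(\nu)|$. For $\zeta\in\bbR^{\bar d}$, with $E^t$ the $t$-th iterate, put
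\[
S_j(\zeta)=\sum_{i,t}f_{jit}(E^t(\zeta_i)),\qquad\Pi(\zeta)=R\sum_{i,t}\dist(E^t(\zeta_i),U).
\]
Replacing each $E^t(\zeta_i)$ by a nearest point of $U$ shows that $S_j(\zeta)$ is within $\Pi(\zeta)$ of a $j$-sum. Since $E(U_\nu)\supseteq U$ for all $\nu$, the iterates of $\zeta_i$ can be placed in any prescribed sequence of intervals $U_\nu$. So every $j$-sum equals $S_j(\zeta)$ for some $\zeta$ with $\Pi(\zeta)=0$.

\emph{Chains.} Let $z=(\theta,\sigma,\zeta)\in\bbR^{d-1}$ and $\rho=1/(n+2)$. Let $j^+$ be the cyclic successor of $j$ in $\{1,\dots,n\}$, and set
\[
h(z,z')=\sum_{j=1}^n\ReLU\Big(\rho-|\theta-j|-|\theta'-j^+|-\mathbf 1_{j=1}|\sigma|-|\sigma'-\sigma-S_j(\zeta)|-\Pi(\zeta)\Big).
\]
Then $h(0,\cdot)=0$ and $\tau\ge2$. A solution gives a periodic chain in which $\theta$ runs through $1,\dots,n$ and $\sigma$ runs through the partial sums. In that case $\tau=\infty$.

Conversely, consider a chain with $2n+1$ points. In each step exactly one summand $j$ is positive, and since $\rho<\frac12$, the next step has the index $j^+$. So for some $k\le n$, the steps leaving $z_k$ and $z_{k+n}$ both have index $1$, which gives $|\sigma_k|,|\sigma_{k+n}|<\rho$. In between, the step with index $j$ changes $\sigma$ by a $j$-sum up to an error below $\rho$. The total of these $n$ sums is an integer of modulus below $(n+2)\rho=1$, so it is zero. Thus $\tau\le2n$ for unsolvable instances.

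\emph{Size.} The functions $E$, $f_{jit}$ and $\dist(\cdot,U)$ are affine combinations of a common set of $O(H)$ ReLUs. Layer $t+1$ evaluates these at $E^t(\zeta_i)$, and it passes on all other quantities, including the partial sums of $S_j$ and $\Pi$, as pairs $\ReLU(\pm\,\cdot)$. Layer $\bar p+1$ forms the absolute values. Layer $\bar p+2$ forms the summands of $h$ and $\bar a=\ReLU(a_{k-1}+a_k)$. Two more layers give $y_k=\ReLU(\bar a-\ReLU(\bar a-\eta h))$. So \eqref{eq:gate} has $p$ layers of width $O(dH+n)$. For fixed $p,d,n$ we have $\Lip(h)=O(R(2H)^{p})$, so an $\eta$ with $\operatorname{poly}(b)$ bits achieves $\mu=1/(4n+2)$. Hence
\begin{equation}\label{eq:size}
Z\le2^{2b/(n\bar d\bar p)}\operatorname{poly}(b)\le2^{40b/(npd)}\operatorname{poly}(b),
\end{equation}
and the network can be written down in time $H^2\operatorname{poly}(b)$. This time is at most $2^{sb}\operatorname{poly}(b)$ once $n\ge2/s$. We choose $\eps_0\le1/8$ small enough to ensure this in both cases below, and we set $\alpha=s/640$.

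\emph{No head.} Let $n=\lfloor1/(2\sqrt\eps)\rfloor\ge1/(4\sqrt\eps)$. By Lemma~\ref{lem:gate}, solvable instances have $L_\infty=2$ and the others have $L_\infty\le2\cos\frac\pi{4n}$. Since
\[
1/\cos\tfrac\pi{4n}\ge1+\tfrac{\pi^2}{32n^2}>1+\tfrac1{4n^2}\ge1+\eps ,
\]
a solution $\gamma$ of Problem~\ref{problem} is at least $2$ exactly for solvable instances. By \eqref{eq:size}, time $O(Z^{\alpha pd/\sqrt\eps})$ is at most $2^{160\alpha b}\operatorname{poly}(b)$, which contradicts ETH.

\emph{Affine head.} Let $n=\lfloor1/(8\eps)\rfloor\ge1/(16\eps)$, $T=2n+1$ and $\psi=y_1+\dots+y_T$. A maximal run of $j$ open rows contributes the entries $(1,2,\dots,2,1)$ to $\nabla_a\psi$, with squared norm $4j-2$. Further, $\|\nabla_z\psi\|^2\le2\mu^2T\le1$. For solvable instances, $2n$ rows can be open, so $\Lip(\psi)^2\ge8n-2$. Otherwise at most $2n-1$ rows are open, so $\Lip(\psi)^2\le8n-5$. As
\[
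(1+\eps)^2(8n-5)\le(1+3\eps)(8n-5)<8n-2 ,
\]
a solution of Problem~\ref{problem} again decides the instance. Time $O(Z^{\alpha pd/\eps})$ is at most $2^{640\alpha b}\operatorname{poly}(b)$, which contradicts ETH.
\end{proof}

\subsection*{Appendix 5: Proof of Theorem \ref{thm:limits}(iii)}
In Post's correspondence problem we are given pairs of strings over two letters. The question is whether some nonempty sequence of these pairs has equal concatenations in both components. This is undecidable already for seven pairs \citep{ms2005}. As in \citet{paterson1970}, we encode concatenation arithmetically.

\begin{proof}
\emph{Chains.} Use the letters $1,2$ and read strings as numbers in base $3$, which is injective. Appending the $i$-th pair is then an affine map $A_i$ on $\bbR^2$ with integer coefficients. Let $R$ bound the Lipschitz constants of all $A_i$ in the maximum norm. For $z=(\xi,\delta,\theta)\in\bbR^2\times\bbR\times\bbR$, define
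\begin{align*}
h(z,z')&=\sum_{i=1}^7\ReLU\big(\min\{1-\theta,\ 1+\theta',\ \delta-\|\xi'-A_i(\xi)\|_\infty,\ \delta'-(R+1)\delta\}\big),\\
h_0(z)&=\ReLU\big(\min\{-1-\theta,\ \delta-\|\xi\|_\infty\}\big)+\ReLU\big(\min\{\theta-1,\ \tfrac14-\delta,\ \tfrac12-|\xi_1-\xi_2|\}\big).
\end{align*}
Then $h(0,\cdot)=0$. Call $z$ \emph{initial} if the first summand of $h_0$ is positive, and \emph{final} if the second is. By the conditions on $\theta$, no point is both, an initial point can only be the first point of a chain, and a final point can only be the last.

A chain from an initial to a final point exists exactly if the instance is solvable. Indeed, given a solution with $n$ pairs, take the encodings of its prefixes as the values of $\xi$, together with $\delta_j=(R+2)^{j-n}/5$ for $j=0,\dots,n$ and $\theta=-2,0,\dots,0,2$. Conversely, given such a chain, start with the integer vector $e=0$, and in each step apply to $e$ a map $A_i$ whose summand in $h$ is positive. The inequality $\|\xi-e\|_\infty<\delta$ holds initially and is preserved, since $\|\xi'-A_i(e)\|_\infty<\delta+R\delta<\delta'$. At the final point, $|e_1-e_2|<\frac12+2\delta<1$, so the two concatenations agree.

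\emph{Network.} Add to \eqref{eq:gate} the second output channel $\min\{\ReLU(\frac53a_k),\eta h_0(z_k)\}$, where $\eta\Lip(h)\le1$ and $\eta\Lip(h_0)\le1$. The architecture does not depend on the instance. As in Lemma~\ref{lem:gate}, the Jacobian splits into a $z$-part, now of norm at most $\sqrt3<\frac{25}{12}$, and an $a$-part. The latter splits into blocks $A$, each belonging to a chain of one or more points. A block consists of the bidiagonal matrix of ones and, possibly, a row with the single entry $\frac53$ at an initial or final point. We call such a point \emph{marked}. Put
\[
\rho=\tfrac9{16},\qquad\lambda=2+\rho+\rho^{-1}=1+\rho+\tfrac{25}9=\big(\tfrac{25}{12}\big)^2 .
\]

If the instance is unsolvable, each block has at most one marked point, and it is an end point. Number the points $j=0,1,\dots$ from that end, or from either end if none is marked, and let $v_j=\rho^j$. The two expressions for $\lambda$ give $A^\top Av\le\lambda v$ entry-wise. As $A^\top A$ is entry-wise nonnegative and $v$ is positive, its spectral radius is at most $\lambda$. Hence $L_\infty\le\frac{25}{12}$.

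If the instance is solvable, take a chain with points $0,\dots,n$ from an initial to a final point, and small positive $a_k$. Both ends of the resulting block are marked. With the same $v$, we have $(A^\top Av)_j=\lambda v_j$ for $j<n$ and
\[
(A^\top Av)_n=\big(\rho^{-1}+1+\tfrac{25}9\big)v_n=\tfrac{50}9v_n>\lambda v_n .
\]
So $\|Av\|^2>\lambda\|v\|^2$ and $L_\infty>\frac{25}{12}$.

After scaling the last layer by $\frac{12}{25}$, the inequality $L_\infty\le1$ holds exactly for the unsolvable instances. These are not recursively enumerable, since the solvable ones are and the problem is undecidable.
\end{proof}

\end{document}
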